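\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\aggr{\mathrm{aggr}}
\def\dN{\mathsf{N}}\def\dE{\mathsf{E}}\def\dS{\mathsf{S}}\def\dW{\mathsf{W}}

\title{A Dichotomy for Pure Equilibria in Finite Preference Games\\ with Impartial Local Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a preference game with local aggregation, every agent responds to a single strategy that summarizes her neighborhood. We ask when pure equilibria exist on every directed network. We allow any finite strategy space, any distance and any \emph{impartial} aggregation function, a class that contains all anonymous unanimous rules and the Fr\'echet mean and median. We assume that best responses are unique, or follow fixed tie-breaking rules, and that the available agents include zealots for every strategy and conformists. We prove that equilibria always exist if and only if no composition of responses, aggregates and constants is a Boolean negation. In that case, for a fixed setting, an equilibrium can be found in time polynomial in the size of the best-response tables. Otherwise, deciding existence is NP-complete. The proof rests on a new fixed point theorem that assumes no order, potential or convexity. Without impartiality, whether equilibria always exist is undecidable.
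\end{abstract}

\section{Introduction}\label{sec:intro}

Opinion formation games \cite{BKO15} and discrete preference games \cite{CKO18} describe agents who weigh a preference of their own against agreement with their neighbors. Their pure equilibria come from convexity, from a potential function, or from monotonicity. If strategies are discrete and unordered and influence is asymmetric, none of these is available, and equilibria can fail to exist \cite{LBN19}.

Fanelli and Fotakis \cite{FF20} introduced a variant in which an agent sees only an aggregate of her neighbors' strategies, such as the result of a poll. Agent $i$ has a preferred strategy $s_i$ in a universe $U$, plays a strategy $\vec z(i)$ in $Z\subseteq U$, and pays
\[
 c_i(\vec z)=\alpha\, d\big(s_i,\vec z(i)\big)+(1-\alpha)\, d\big(\vec z(i),\aggr_i(\vec z_{-i})\big).
\]
Here $d$ is a distance and $\alpha$ is the self-confidence. The aggregation function only has to be \emph{feasible}: it respects unanimity and ignores agents of weight zero. For a metric $d$, they showed that equilibria exist if $\alpha\le 1/2$ or if all $s_i$ lie in $Z$. They asked which strategy spaces, distances and aggregation functions guarantee existence in the remaining case.

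\medskip\noindent{\bf Motivation.}
The remaining case is the one in which an agent's choice really depends on both her preference and her neighborhood. It is difficult because the aggregation function is nearly arbitrary. A voting rule need not minimize a sum of distances or respect an order, so a best response has no evident structure. Moreover, a guarantee concerns networks of every size, with any number of interacting feedback loops. It is not clear in advance that such a guarantee has a finite description at all.

\medskip\noindent{\bf Impartial Local Aggregation: The Model.}
We keep $U$, $d$ and $\alpha$ arbitrary and let $Z$ be any finite set. Best responses are unique, or else each type of agent has a fixed tie-breaking rule. We add one axiom, \emph{impartiality}. It says that, in a neighborhood of a suitable size with equal weights, the effect of a lone dissenter does not depend on who she is. Anonymous rules are impartial. So are rules under which a lone dissenter in a large neighborhood has no effect, such as the Fr\'echet mean and median.

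A \emph{zealot} plays the same strategy whatever she sees, and a \emph{conformist} plays the aggregate. A setting is \emph{rich} if conformists and zealots for every strategy are available. This holds whenever $1/2<\alpha<1$, the distance is a metric on $Z$, and agents may prefer any point of $Z$ as well as some point equidistant from all of $Z$.

\medskip\noindent{\bf Contribution.}
A \emph{negation} is a map $\nu:Z\to Z$ that takes exactly two values $a,b$ and exchanges them. If a group of agents can compute a negation, then feeding its output back to its input gives a version of matching pennies. Our main result says that nothing else can go wrong. For every rich impartial setting, the following are equivalent (Theorem~\ref{thm:main}):
\begin{itemize}
\item every game has an equilibrium;
\item every game in which a single agent lies on all cycles of the network has an equilibrium;
\item no composition of responses, aggregates and constants is a negation.
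\end{itemize}
The last condition concerns only the finite set of maps from $Z$ to $Z$. When it holds, we find an equilibrium in time polynomial in the size of the best-response tables, for a fixed setting. In particular, the time is polynomial in the number of agents when degrees are bounded. When it fails, deciding existence is NP-complete. We also characterize existence when conformists are available but zealots need not be (Theorem~\ref{thm:nozealots}).

The main step is a fixed point theorem for arbitrary finite systems $x_i=f_i(x)$, proved in Section~\ref{sec:fixed}. Choose \emph{any} impartial operation $t$ on $Z$. If the system has no solution, then a negation can be assembled from $t$, constants and the $f_i$ along the cycles of the network (Theorem~\ref{thm:fixed}). Different choices of $t$ give the existence statements of Tarski's theorem for finite lattices and of the negative circuit rule for automata networks. The theorem also covers aggregation functions that are monotone for no connected partial order.

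In Section~\ref{sec:general} we show that an axiom beyond feasibility is needed. For feasible aggregation functions it is undecidable whether all games have equilibria, even in rich settings with the uniform metric and no ties (Theorem~\ref{thm:undecidable}). So the question of \cite{FF20} has no effective answer in full generality. Section~\ref{sec:voting} illustrates the dichotomy on their $k$-approval voting game. Settings without conformists, guarantees for symmetric networks only, and general ties without a tie-breaking rule are outside our characterization.

\medskip\noindent{\bf Other Related Work.}
The closest classification known to us is Kosub's dichotomy for fixed points of Boolean networks \cite{Kos08}, which covers $|Z|=2$ using Post's classification of Boolean functions. For larger sets, the standard results are sufficient conditions: monotonicity on a lattice \cite{Tar55}, absence of cycles \cite{Rob80}, and absence of negative cycles \cite{Ara08,Ric10}. Non-existence and hardness results for specific network games appear in \cite{SA15,LBN19}.

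The closest fixed point result is topological. Larose and Z\'adori \cite{LZ05}, building on Taylor \cite{Tay77}, proved that a finite connected poset with a monotone Taylor operation has trivial homotopy groups. By the Lefschetz theorem, its monotone self-maps have fixed points; see \cite{MO24} for a recent use of this argument. Their assumption on the operation is weaker than impartiality. Our theorem needs no order, has a converse, and gives an algorithm.

Our tools come from universal algebra, where an operation satisfying our symmetry condition is called a weak near-unanimity operation. Shrinking domains to absorbing sets and to centers is the method of Barto and Kozik \cite{BK12} and Zhuk \cite{Zhu20} for constraint satisfaction. There the operation preserves the constraints, whereas our $t$ need not preserve the equations $x_i=f_i(x)$. We therefore need a different invariant, and maintaining it is the core of the proof. The apex construction in Lemma~\ref{lem:stuck} comes from the proof of Rosenberg's theorem on maximal clones \cite{Ros70}. The use of minimal images, including the argument that one of them has two elements, comes from tame congruence theory \cite{HM88}.

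\section{Notation, Definitions and Preliminaries}\label{sec:model}

Throughout, $Z$ is finite, $|Z|\ge2$, and $d$ is positive on pairs of distinct strategies and zero on equal ones. A feasible aggregation function gives, for every vector $w$ of $m\ge1$ positive weights summing to $1$, a map $\aggr_w:Z^m\to Z$ with $\aggr_w(x,\dots,x)=x$.

\medskip\noindent{\bf Settings, Games and Equilibria.}
A \emph{setting} consists of $U,Z,d,\alpha,\aggr$, a set $S\subseteq U$ of available preferred strategies, and for each $s\in S$ a \emph{response map} $r_s:Z\to Z$ with
\[
 r_s(a)\in\arg\min_{z\in Z}\ \big\{\alpha\, d(s,z)+(1-\alpha)\,d(z,a)\big\}.
\]
A \emph{game} of the setting has agents $N=\{1,\dots,n\}$. Agent $i$ has a preferred strategy $s_i\in S$ and a nonempty list $N_i$ of distinct other agents, her neighbors, with positive weights $w_i$ summing to $1$. Her best response to their strategies is $f_i=r_{s_i}\circ\aggr_{w_i}$. An \emph{equilibrium} is a state with $\vec z(i)=f_i(\vec z)$ for all $i$. In algorithmic statements the setting is fixed, and each $f_i$ is given by its table of $|Z|^{|N_i|}$ entries.

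We call $s$ \emph{tie-free} if the minimizer above is unique for all $a$. Equilibria are always pure Nash equilibria, and the converse holds if all $s_i$ are tie-free. Suppose that every vector $(d(s,z))_{z\in Z}$ with $s\in S$ is a limit of such vectors for tie-free points of $S$. Then all games have pure Nash equilibria if and only if all tie-free games do, since there are finitely many states and the Nash inequalities pass to the limit. In that case, restricting to tie-free agents loses nothing.

An agent is a \emph{zealot} if her response map is constant and a \emph{conformist} if it is the identity. A setting is \emph{rich} if the identity and all constants are response maps. If $1/2<\alpha<1$ and $d$ is a metric on $Z$, then $s\in Z$ gives a zealot, by the triangle inequality, and a point equidistant from all of $Z$ gives a conformist. Both are tie-free.

\medskip\noindent{\bf Impartial Aggregation Functions.}
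An operation $t:Z^\kappa\to Z$ is \emph{impartial} if $\kappa$ is divisible by every prime $p\le|Z|$ and, for all $x,y\in Z$,
\begin{equation}\label{eq:wnu}
 t(y,\dots,y)=y,\qquad t(x,y,\dots,y)=t(y,x,y,\dots,y)=\dots=t(y,\dots,y,x).
\end{equation}
We write $x*y$ for $t(x,y,\dots,y)$. An aggregation function, or a setting, is impartial if $\aggr_{(1/\kappa,\dots,1/\kappa)}$ is impartial for some $\kappa$.

\begin{proposition}\label{prop:impartial}
Anonymous feasible aggregation functions are impartial. So are the Fr\'echet median and mean, which minimize $\sum_j w_j d(z,x_j)$ and $\sum_j w_j d(z,x_j)^2$ over $z\in Z$, with any tie-breaking.
\end{proposition}
\begin{proof}
An anonymous rule is symmetric under equal weights, so $\kappa=|Z|!$ works. For the Fr\'echet rules, suppose that all but one of $\kappa$ equally weighted neighbors play $y$. As $\kappa$ grows, the objective at $y$ tends to $0$, while at every other strategy it stays bounded away from $0$. So for a large multiple $\kappa$ of $|Z|!$, every expression in \eqref{eq:wnu} equals $y$.
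\end{proof}

\medskip\noindent{\bf Expressible Maps.}
A map $Z^m\to Z$ is \emph{expressible} if it is given by a formula built from variables, constants, response maps and the maps $\aggr_w$.

\begin{lemma}\label{lem:realize}
Suppose that the setting is rich. For every finite system $x_j=g_j(x)$ of such formulas, there is a game of linear size whose equilibria correspond bijectively to the solutions. If the system has one variable, a single agent lies on all cycles. If the formulas contain no constants, zealots are not needed.
\end{lemma}
\begin{proof}
Create a conformist for each variable $x_j$ and an agent for each node of each formula tree. The only neighbor of agent $x_j$ is the root of $g_j$. A node $\aggr_w$ is a conformist whose neighbors are its children, with weights $w$. A node $r_s$ prefers $s$, and her only neighbor is its child. A leaf holding a variable is a conformist whose only neighbor is that variable's agent. A constant leaf of $g_j$ is a zealot with neighbor $x_j$. By unanimity, the equilibrium conditions say that every node plays the value of its subformula and that $x_j=g_j(x)$. Every cycle passes through a variable's agent.
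\end{proof}

\medskip\noindent{\bf Two Results on Clones.}
A \emph{clone} on a set $V$ is a set of operations that contains the projections and is closed under composition. An operation on a vector space is \emph{affine} if it has the form $\lambda_1v_1+\dots+\lambda_mv_m+c$ with scalars $\lambda_j$. Let $\mathcal V$ be a clone on a finite set $V$ that contains all constants.
\begin{itemize}
\item \emph{Post} \cite{Pos41}. If $|V|=2$ and $\mathcal V$ contains the negation and an operation that is not affine over $\mathbb F_2$, then $\mathcal V$ contains all operations.
\item \emph{P\'alfy} \cite{Pal84}. Suppose that $|V|\ge3$, every unary member of $\mathcal V$ is constant or a permutation, and some member depends on at least two arguments. Then $\mathcal V$ is the set of affine operations of a vector space structure on $V$.
\end{itemize}

\begin{lemma}\label{lem:affine}
Let $2\le|V|\le|Z|$ and let $\kappa$ be divisible by every prime $p\le|Z|$. An operation $V^\kappa\to V$ satisfying \eqref{eq:wnu} depends on at least two arguments and is not affine for any vector space structure on $V$.
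\end{lemma}
\begin{proof}
A unanimous operation that depends on at most one argument is a projection, and projections violate \eqref{eq:wnu}. For an affine operation, \eqref{eq:wnu} forces all coefficients to equal some $\lambda$ with $\kappa\lambda=1$. But the characteristic is at most $|V|$, so it divides $\kappa$.
\end{proof}

\section{A Fixed Point Theorem}\label{sec:fixed}

In this section, the maps $f_i:Z^{N_i}\to Z$ are arbitrary, and $t$ is any impartial operation on $Z$. No relation between $t$ and the $f_i$ is assumed. We keep a set of candidate strategies for each agent and shrink these sets in three ways. We show that none of the three creates a negation, and that if none applies, we have either a solution or a negation.

\medskip\noindent{\bf Boxes, Terms and Frustration.}
A \emph{box} is a family $D=(D_i)_{i\in N}$ of nonempty subsets of $Z$. We write $f_i(D)$ for the image of $\prod_{j\in N_i}D_j$ under $f_i$. The box is \emph{closed} if every $D_i$ is closed under $t$ and contains $f_i(D)$. The \emph{full box}, with $D_i=Z$ for all $i$, is closed.

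For a closed box $D$ we consider formulas that respect the network. Their sorts are the agents. A \emph{$D$-term of sort $i$} is one of the following:
\begin{itemize}
\item a variable of sort $i$, or a constant from $D_i$;
\item $t$ applied to $D$-terms of sort $i$;
\item $f_i$ applied to $D$-terms whose sorts are the neighbors of $i$, in order.
\end{itemize}
If $E\supseteq D$ is closed, a $D$-term maps arguments in $E$ to values in $E$. We write $p:i\to j$ for a term of sort $j$ in one variable, of sort $i$, which may occur many times. We write $qp$ for the composition $q\circ p$. A term is \emph{guarded} if every occurrence of a variable lies inside an argument of some $f_j$. A composition is guarded if one of its factors is.

A closed box $D$ is \emph{frustrated} if, for some $i$, a guarded $D$-term $\nu:i\to i$ is a negation on $D_i$. That is, $\nu(D_i)=\{a,b\}$ with $a\ne b$, $\nu(a)=b$ and $\nu(b)=a$. Our invariant is that the current box is closed and not frustrated.

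\medskip\noindent{\bf Images and Sticky Sets.}
Fix a closed box $D$. Operations act on tuples coordinatewise. A nonempty set $X\subseteq D_i^m$ is \emph{sticky} if it is closed under $t$ and contains $x*y$ and $y*x$ for all $x\in X$ and $y\in D_i^m$. Two sticky subsets of $D_i^m$ meet, since both contain $x*y$ for $x$ in one and $y$ in the other. Their intersection is therefore sticky. So every $A\subseteq D_i$, even the empty set, has a least sticky superset $[A]_i\subseteq D_i$. We write $\langle A\rangle$ for the closure of $A$ under $t$.

\begin{lemma}\label{lem:sections}
Let $A\neq\emptyset$ and $A^m\subseteq X\subseteq D_i^m$. If $X$ is closed under $t$, then $\langle A\rangle^m\subseteq X$. If $X$ is sticky, then $([A]_i)^m\subseteq X$.
\end{lemma}
\begin{proof}
Fix all coordinates but one, and consider the values of the remaining coordinate that give a tuple of $X$. Since $t$ is unanimous, this set, if nonempty, is closed under $t$, respectively sticky. Hence we can enlarge the factors of $A^m$ one at a time.
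\end{proof}

Define
\[
 D'_i=\langle f_i(D)\rangle,\qquad M^0_i=[\emptyset]_i,\qquad M^{\ell+1}_i=[f_i(M^\ell)]_i .
\]
We have $M^0\subseteq M^1$, so the boxes $M^\ell$ increase. Let $M$ be their limit. Both $D'$ and $M$ are closed boxes contained in $D$. We call $D$ \emph{reduced} if $D'=M=D$.

\begin{lemma}\label{lem:easy}
If $D$ is not frustrated, then neither $D'$ nor $M$ is frustrated.
\end{lemma}
\begin{proof}
Every guarded $D'$-term maps arguments in $D$ to values in $D'$. This is clear for constants and for terms with outermost symbol $f_j$, and it follows by induction for terms with outermost symbol $t$. So if a guarded $D'$-term $\nu$ is a negation on $D'_i$, then $\nu^3$ is a negation on $D_i$.

Now let a guarded $M$-term $\nu$ be a negation on $M_i$, with values $a,b$. As $M_i$ is sticky, the guarded terms $\nu(a*x)$ and $\nu(x*b)$ map $D_i$ into $\{a,b\}$. If $\nu(a*b)=a$, the first exchanges $a$ and $b$. If $\nu(a*b)=b$, the second does.
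\end{proof}

\medskip\noindent{\bf Centers.}
A \emph{relation} of arity $h\ge2$ on $D$ is a family $\rho=(\rho_i)$ with $\rho_i\subseteq D_i^h$. It is \emph{proper} if $\rho_i\ne D_i^h$ for some $i$. It is \emph{invariant} if each $\rho_i$ contains the constant tuples, is closed under $t$, and contains the image of $\prod_{j\in N_i}\rho_j$ under $f_i$. Invariant relations are preserved by all $D$-terms. For $v\in D_i$, let
\[
 X_i(v)=\{y\in D_i^{h-1}:(v,y)\in\rho_i\},\qquad C_i=\{v\in D_i: X_i(v)=D_i^{h-1}\}.
\]
We call $C=(C_i)$ the \emph{center} of $\rho$.

\begin{lemma}\label{lem:center}
Let $D$ be reduced and not frustrated. Let $\rho$ be a proper invariant relation with $C_i\ne\emptyset$ for all $i$. Then $C$ is a closed box, $C\ne D$, and $C$ is not frustrated.
\end{lemma}
\begin{proof}
As $\rho$ is proper, $C\neq D$. As $t$ is unanimous, the sets $C_j$ and $X_j(v)$ are closed under $t$. If $v\in f_j(C)$, invariance gives $f_j(D)^{h-1}\subseteq X_j(v)$. Lemma~\ref{lem:sections} and $D'=D$ then give $v\in C_j$. So $C$ is closed.

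Suppose that a guarded $C$-term $\nu:i\to i$ is a negation on $C_i$, with values $a,b$. We will construct an infinite walk in the network that carries proper sticky sets, and show that this contradicts $M=D$. All terms in this proof are $C$-terms.

Consider the terms $e:i\to i$ that fix $a$ and $b$ and map $C_i$ into $\{a,b\}$, such as $\nu^2$. Choose one for which $Y=e(D_i)$ is smallest. Passing to a power, assume that $e$ is the identity on $Y$. If $Y=\{a,b\}$, then $\nu e$ shows that $D$ is frustrated. So there is some $u\in Y\setminus\{a,b\}$.

Call $p:i\to j$ \emph{reversible} if $rp$ fixes $a$ and $b$ for some $r:j\to i$. If $qp$ is reversible, so is $p$. We need two facts.

\smallskip\noindent
(a) \emph{If $p:i\to j$ is reversible, then $p(u)\notin C_j$.}
The term $erpe$ is among those from which $e$ was chosen, and it maps $D_i$ into $Y$. By minimality, $erp$ permutes $Y$. It fixes $a$ and $b$, so $erp(u)\notin\{a,b\}$. But $er$ maps $C_j$ into $\{a,b\}$.

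\smallskip\noindent
(b) \emph{If $p:i\to j$ and $gp$ is reversible, then all but one of the occurrences of the variable in $g$ can be replaced by constants from $C_j$ so that the resulting term $g'$ has $g'p$ reversible.}
Let $rgp$ fix $a$ and $b$. Switch the occurrences in $g$ from $p(a)$ to $p(b)$ one at a time, and apply $er$ to the value of $g$. The result always lies in $\{a,b\}$, starts at $a$ and ends at $b$. Keep an occurrence whose switch changes the result from $a$ to $b$, and freeze the others at their values at that moment.

\smallskip
A \emph{$t$-step} or an \emph{$f$-step} is a term obtained from $t$ or from some $f_l$ by fixing all arguments but one to constants from $C$. The term $g'$ in (b) computes a composition of steps, which includes an $f$-step if $g$ is guarded. Let a step $\sigma:j\to l$ come from the operation $g$, with free position $m$. Its constants lie in the center, so invariance gives, for $v\in D_j$,
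\begin{equation}\label{eq:step}
 g(y^1,y^2,\dots)\in X_l(\sigma(v))\quad\text{whenever } y^m\in X_j(v),
\end{equation}
where the other arguments are arbitrary $(h-1)$-tuples over the corresponding sets of $D$.

For a $t$-step, taking all arguments equal gives $X_j(v)\subseteq X_j(\sigma(v))$. If equality holds, then $X_j(v)$ is sticky. Indeed, let $x\in X_j(v)$ and let $y$ be arbitrary. By \eqref{eq:wnu}, we may put the lone argument in position $m$ when computing $x*y$, and in another position when computing $y*x$. In both cases position $m$ holds $x$, and \eqref{eq:step} applies.

An \emph{extension} of a reversible $p:i\to j$ is a reversible term $\sigma p$, where $\sigma$ is a possibly empty composition of $t$-steps. Call $p$ \emph{settled} if $X_j(\sigma p(u))=X_j(p(u))$ for all extensions. Every reversible term has a settled extension: take one that maximizes $|X_j(\sigma p(u))|$. By (b), applied to $g=t(x,\dots,x)$, every reversible term also has an extension by a single $t$-step. So if $p$ is settled, then $X_j(p(u))$ is sticky. By (a), it differs from $D_j^{h-1}$.

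Let $p:i\to j$ be settled, with $rp$ fixing $a$ and $b$. Apply (b) to the guarded term $g=\nu^2r$, and cut the resulting composition after its first $f$-step $\varphi:j\to l$. This gives a reversible term $\varphi\sigma p$, where $\sigma p$ is an extension of $p$. Let $p'$ be a settled extension of $\varphi\sigma p$. Since $X_j(\sigma p(u))=X_j(p(u))$, \eqref{eq:step} shows that $f_l$ takes values in $X_l(p'(u))$ whenever its argument of sort $j$ lies in $X_j(p(u))$.

Start from a settled extension of the identity and repeat. We obtain agents $j_0,j_1,\dots$ and sticky sets $X^\ell\subsetneq D_{j_\ell}^{h-1}$ such that $j_\ell$ is a neighbor of $j_{\ell+1}$, and $f_{j_{\ell+1}}$ takes values in $X^{\ell+1}$ whenever its argument of sort $j_\ell$ lies in $X^\ell$. We claim that
\[
 (M^\ell_{j_\ell})^{h-1}\subseteq X^\ell\qquad\text{for all }\ell .
\]
For $\ell=0$ this follows from Lemma~\ref{lem:sections}, because every set $X_j(v)$ contains $(v,\dots,v)$. If it holds for $\ell$, then $f_{j_{\ell+1}}(M^\ell)^{h-1}\subseteq X^{\ell+1}$, and Lemma~\ref{lem:sections} gives it for $\ell+1$. But $M^\ell=D$ for large $\ell$, a contradiction.
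\end{proof}

It remains to find a relation with a nonempty center. Call a relation of arity $h$ \emph{admissible} if it is invariant, contains every tuple with a repeated entry, and is symmetric in its last $h-1$ coordinates. If some $D_i$ is not a singleton, equality is a proper admissible binary relation. No admissible relation of arity greater than $|Z|$ is proper.

\begin{lemma}\label{lem:stuck}
Let $D$ be reduced, with some $D_i$ not a singleton. Let $h$ be the largest arity of a proper admissible relation, and let $\rho$ be inclusion-maximal among the proper admissible relations of arity $h$. If some set $C_j$ of its center is empty, then $D$ is frustrated.
\end{lemma}
\begin{proof}
All terms in this proof are $D$-terms.

\smallskip\noindent\emph{Step 1: a closure rule.}
For $m\ge h$, an \emph{apex} of $x\in D_j^m$ is an element $c\in D_j$ with $\{x_1,\dots,x_m\}^{h-1}\subseteq X_j(c)$. Let $\rho^{(m)}$ consist of the tuples that have an apex. Membership depends only on the set of entries. The relation $\rho^{(m)}$ is invariant, since an operation applied to apexes of its arguments gives an apex of its value. If $x\in\rho_j$, then $x_1$ is an apex of $x$, by admissibility. So $\rho^{(h)}$ contains $\rho$ and is admissible.

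If $\rho^{(m)}$ is not proper, then $\rho^{(m+1)}$ contains all tuples with a repeated entry. It is then admissible, and so it is not proper, by the choice of $h$. But $\rho^{(m)}$ is proper for large $m$, since an apex of a tuple that lists all of $D_j$ lies in $C_j$. Hence $\rho^{(h)}$ is proper, and $\rho^{(h)}=\rho$ by maximality. Thus $\rho$ is symmetric in all coordinates and obeys the following rule.
\begin{quote}
(T) Given a list of $h+1$ elements of $D_j$, if all but one of its $h+1$ sublists of length $h$ are in $\rho_j$, then so is the remaining one.
\end{quote}
Indeed, the element omitted from the remaining sublist is an apex for it.

\smallskip\noindent\emph{Step 2: a minimal image.}
Call a tuple in $D_j^h\setminus\rho_j$ \emph{spread}. Reachability by terms in one variable is a preorder on the finite nonempty set of spread tuples, taken with their sorts. Choose $x\in D_i^h$ in a terminal class. Then, whenever $p:i\to j$ and $p(x)$ is spread, there is $r:j\to i$ with $rp(x)=x$.

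Among the terms $e:i\to i$ with $e(x)=x$, choose one for which $Y=e(D_i)$ is smallest. Passing to a power, assume that $e$ is the identity on $Y$. Then:
\begin{quote}
(P) If $p:i\to i$ maps $Y$ into $Y$ and $p(x)$ is spread, then $p$ permutes $Y$.
\end{quote}
Indeed, some $rpe$ fixes $x$, so $|rp(Y)|\ge|Y|$. We write $t'=e\circ t$.

\smallskip\noindent\emph{Step 3: the arity is $2$.}
Suppose that $h\ge3$. Let $g(v,w)$ be a term of sort $i$, where $v$ is a variable and $w$ is a block of variables, all of sort $i$. Call a list $((v_m,w_m))_{m\le h}$ of arguments \emph{flat} if $g$ maps it into $\rho_i$. By admissibility, a list is flat if there is a repetition among its first components and also among its second components. We prove two more facts.

\smallskip\noindent
(A) \emph{Among the lists with given first components and a repetition in the second components, either all or none are flat. The same holds with the components exchanged.}

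Take such a list and one of its second components $w$. Change the second components to $w$ one at a time. At each change, the old and new lists are sublists of one list of length $h+1$, whose second components take at most $h-1$ values. Each other sublist of length $h$ contains both $(v_m,w_m)$ and $(v_m,w)$, so it is flat. By (T), the change does not affect flatness. Finally, the second components $(w,w',\dots,w')$ contain a repetition because $h\ge3$, and they link any two constant choices $w$ and $w'$.

\smallskip\noindent
(B) \emph{If $((v_m,w_1))_m$ and $((v_1,w_m))_m$ are flat, then so is $((v_m,w_m))_m$.}

Add the point $(v_1,w_2)$ to the last list. Omitting $(v_1,w_1)$ or $(v_2,w_2)$ leaves a flat list, by (A). Omitting $(v_m,w_m)$ with $m\ge3$ leaves repetitions in both components. Now apply (T).

\smallskip
The tuple $t'(x,\dots,x)=x$ is spread. By repeated use of (B), it remains spread when all arguments but a suitable one are replaced by the constant $x_1$. By \eqref{eq:wnu}, the position of the remaining argument does not matter. By (A), neither do the values of the constants. So, by (P), the term $g(v,w)=t'(v,w,x_1,\dots,x_1)$ permutes $Y$ in each of its two variables when the other is fixed in $Y$.

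Choose $v_1=v_2\in Y$ and solve $g(v_m,w_m)=x_m$ for $w_1,w_2\in Y$. For $m\ge3$, put $w_m=w_2$ and solve for $v_m$. The resulting list has repetitions in both components, so $x\in\rho_i$. This is a contradiction.

\smallskip\noindent\emph{Step 4: a negation.}
Now $h=2$. By (T), each $\rho_j$ is an equivalence relation, which we denote by $\sim$. Write $x=(a,b)$. The maximality of $\rho$ has the following consequence.
\begin{quote}
(S) If a preorder $\preceq$ on some $D_l$ contains $\rho_l$ and is not all of $D_l^2$, then there is $q:i\to l$ with $q(a)\not\preceq q(b)$.
\end{quote}
To see this, let $\theta_j$ consist of the pairs $(y,y')$ with $q(y)\preceq q(y')$ for all $q:j\to l$. These are preorders, and they are preserved by all terms in one variable. Changing one argument at a time shows that $\theta$ is invariant. It is proper and contains $\rho$, so $\theta=\rho$. Thus $(a,b)\notin\theta_i$.

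Suppose that $p:i\to i$ maps $Y$ into $Y$, but not into one class. Apply (S) to the preorder $pe(y)\sim pe(y')$. We get $q$ such that $peq(x)$ is spread. By (P), $peq$ permutes $Y$, and therefore
\begin{equation}\label{eq:perm}
 p \text{ permutes } Y .
\end{equation}

Let $V=Y/{\sim}$. The terms $eg$, where $g$ and all its variables have sort $i$, induce a clone $\mathcal V$ on $V$ that contains the constants. By \eqref{eq:perm}, its unary members are constant or permutations. It contains the operation induced by $t'$, which satisfies \eqref{eq:wnu}. By Lemma~\ref{lem:affine} and P\'alfy's theorem, $|V|=2$. Let $A\ni a$ and $B\ni b$ be the two classes of $Y$.

Apply (S) to the preorder on $D_i$ in which $y\preceq y'$ unless $e(y)\in B$ and $e(y')\in A$. We get a term $\nu=eq$ with $\nu(a)\in B$ and $\nu(b)\in A$. So $\mathcal V$ contains the negation. By Lemma~\ref{lem:affine} and Post's theorem, $\mathcal V$ contains all operations.

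Choose a term $g(v,w)$ with values in $Y$ that induces conjunction, with $B$ as true. By \eqref{eq:perm}, $g(\cdot,w)$ permutes $Y$ for each $w\in B$. Let $\hat g(\cdot,w)$ be the $|Y|!$-fold iterate of $g(\cdot,w)$. The term $\hat g$ still induces conjunction, and $\hat g(b,w)=b$ for all $w\in B$. By \eqref{eq:perm}, $\hat g(b,\cdot)$ permutes $Y$, so $B=\{b\}$. The term $\nu$ permutes $Y$ and exchanges the classes, so $A=\{a\}$. Hence $\nu$ is a negation on $D_i$.

It remains to make $\nu$ guarded. The classes of $\rho_i$ are closed under $t$, and $D_i=\langle f_i(D)\rangle$. So $f_i(D)$ meets two classes. Changing one argument at a time, we find a guarded term $\varphi:l\to i$, obtained by fixing all arguments of $f_i$ but one, whose image meets two classes. Apply (S) to the preorder $\varphi(y)\sim\varphi(y')$. We get $q':i\to l$ with $\varphi q'(x)$ spread, and Step~2 gives $r$ with $r\varphi q'(x)=x$. Then $\nu r\varphi q'$ is guarded and is a negation on $D_i$.
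\end{proof}

\begin{theorem}\label{thm:fixed}
Let $Z$ be finite, let $t$ be an impartial operation on $Z$, and let $f_i:Z^{N_i}\to Z$, $i\in N$, be arbitrary maps. If the full box is not frustrated, then the system $x_i=f_i(x)$, $i\in N$, has a solution. For fixed $Z$ and $t$, one can be found in time polynomial in the total size of the tables of the $f_i$.
\end{theorem}
\begin{proof}
Start with the full box. While some $D_i$ is not a singleton, do the first of the following that applies.
\begin{enumerate}
\item If $D'\ne D$, replace $D$ by $D'$.
\item If $M\ne D$, replace $D$ by $M$.
\item Compute $\rho$ as in Lemma~\ref{lem:stuck}, and replace $D$ by the center of $\rho$.
\end{enumerate}
By Lemmas~\ref{lem:easy}, \ref{lem:center} and~\ref{lem:stuck}, each round gives a strictly smaller closed box that is not frustrated. After at most $n|Z|$ rounds we have a closed box of singletons, which is a solution.

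The boxes $D'$ and $M$ are computed by iterating their definitions. For $h\le|Z|$, the least admissible relation containing given tuples is computed by closure. It has at most $n|Z|^h$ tuples, and applying $f_i$ to it requires examining at most $T_i^h$ argument lists, where $T_i$ is the table size of $f_i$. We take the largest $h$ for which the least admissible relation is proper. We then try each tuple in turn, and keep it if the closure remains proper. This gives a maximal $\rho$ in polynomial time.
\end{proof}

Several classical existence results are special cases. Suppose that $Z$ is a connected poset and that $t$ and the $f_i$ are monotone. The two values of a negation would be comparable, and a monotone map cannot exchange comparable elements. For a lattice with $t$ the meet, this gives the fixed point of \cite{Tar55}.

If the network is acyclic, every guarded term $i\to i$ is constant, which gives the fixed point of \cite{Rob80}. Finally, let $Z$ be a chain and let each $f_i$ be monotone or antitone in each argument, with an even number of antitone edges on every cycle. Let $t$ be the median of its first three arguments. Then every term $i\to i$ is monotone, which gives the negative circuit rule for fixed points \cite{Ara08,Ric10}.

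\section{Existence and Complexity of Pure Equilibria}\label{sec:existence}

We now return to games. Recall that equilibria are taken with respect to the response maps, and that they are exactly the pure Nash equilibria when there are no ties.

\begin{theorem}\label{thm:main}
For a rich impartial setting with finite $Z$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every game has an equilibrium.
\item[(ii)] Every game in which a single agent lies on all directed cycles has an equilibrium.
\item[(iii)] No negation is expressible.
\end{enumerate}
If they hold, an equilibrium can be found in time polynomial in the size of the best-response tables. Otherwise, deciding whether a game has an equilibrium is NP-complete, even for games that use a fixed finite set of preferred strategies and weight vectors.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). If a negation $\nu$ is expressible, Lemma~\ref{lem:realize} applied to $x=\nu(x)$ contradicts (ii). So (ii) implies (iii). Assume (iii), and let $t=\aggr_{(1/\kappa,\dots,1/\kappa)}$ be impartial. In any game, $t$ and the $f_i$ are expressible, and so are all terms. Hence the full box is not frustrated. Theorem~\ref{thm:fixed} gives (i) and the algorithm.

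Now let $\nu$ be an expressible negation with values $a,b$, and let $\pi=\nu^2$. The maps $\pi g$, with $g$ expressible, restrict to a clone on $\{a,b\}$. It contains the constants, the negation and the restriction of $\pi t$. By Lemma~\ref{lem:affine} and Post's theorem, it contains all Boolean functions. Fix a formula of the form $\pi g$ for each binary Boolean function.

Given a Boolean circuit, write the equation $x=\pi(x)$ for each input $x$, and an equation that computes each gate. Add the equation $y=y\oplus\neg o$, where $o$ is the output and $y$ is new. Every right-hand side takes values in $\{a,b\}$, and the system is solvable if and only if the circuit is satisfiable. Lemma~\ref{lem:realize} turns it into a game, using finitely many kinds of agents. Membership in NP is immediate.
\end{proof}

The expressible maps $Z\to Z$ form the least set that contains the identity and the constants and is closed under the $r_s$ and, pointwise, the $\aggr_w$. Given the list of response maps, this makes (iii) decidable for the Fr\'echet mean and median with rational distances and ties broken by a fixed order on $Z$. For these rules equal arguments can be merged, and whether $q=\aggr_w(p_1,\dots,p_m)$ for some $w$ is a system of linear inequalities in $w$.

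Condition (iii) is strictly weaker than monotonicity. Let $Z=\{A_1,A_2,B_1,B_2\}$ consist of two candidates from each of two parties, and let all agents be zealots or conformists. The aggregate first picks a party by weighted majority, and then a candidate by weighted majority among that party's supporters. Ties favor party $A$ and index $1$. Expressible maps are monotone on parties and, once the parties of the arguments are fixed, on indices. So no negation is expressible, and equilibria always exist.

On the other hand, a connected partial order must compare some $x$ of party $A$ with some $y$ of party $B$. By making a neighbor pivotal for the party, we can map $(x,y)$ to $(A_1,y)$ and to $(A_2,y)$. By making her pivotal only for the candidate, we can map these pairs to $(A_1,A_2)$ and $(A_2,A_1)$. So this aggregation function is monotone for no connected partial order.

Zealots may be unavailable, for instance in the restricted games of \cite{FF20}, where $S\cap Z=\emptyset$. Call a nonempty set $Y\subseteq Z$ \emph{stable} if it is closed under all $r_s$ and all $\aggr_w$.

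\begin{theorem}\label{thm:nozealots}
Consider an impartial setting with finite $Z$ in which conformists are available. Every game has an equilibrium if and only if there is a stable set $Y$ such that no formula with constants from $Y$ is a negation on $Y$. In that case, an equilibrium can be found in time polynomial in the size of the best-response tables.
\end{theorem}
\begin{proof}
Suppose that $Y$ is such a set. If $|Y|=1$, the consensus on its element is an equilibrium. Otherwise, apply Theorem~\ref{thm:fixed} to the restrictions of $t$ and the $f_i$ to $Y$.

Conversely, suppose that every stable $Y$ has a negation $\nu_Y$ with constants from $Y$. We build systems $\Sigma_m$ without constants such that the values in any solution of $\Sigma_m$ generate a stable set of size at least $m$. Let $\Sigma_1$ be $x=x$.

Given $\Sigma_m$, do the following for each of its solutions $z$. Let $Y$ be the stable set generated by the values in $z$. Each element of $Y$ is the value at $z$ of a formula without constants. Add a new variable $x_z$ and the equation $x_z=\nu_Y(x_z)$, with the constants replaced by such formulas. The result is $\Sigma_{m+1}$. Any of its solutions extends some solution $z$ of $\Sigma_m$, and then $x_z$ lies outside the corresponding $Y$. This proves the required size bound. So $\Sigma_{|Z|+1}$ has no solution, and Lemma~\ref{lem:realize} gives a game without equilibria.
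\end{proof}

\section{General Feasible Aggregation Functions}\label{sec:general}

We next drop impartiality. Let $S=U=Z\cup\{s_0\}$ with $s_0\notin Z$, let $d$ be the uniform metric, and let $\alpha=2/3$. This setting is rich and tie-free, and every agent is a zealot or a conformist. We specify $\aggr_w$ by a table for finitely many $w$. For all other $w$, it returns the strategy of the first neighbor.

We use square tiles with colored sides, where one color is called \emph{blank}. A \emph{framed rectangle} is a nonempty rectangle of tiles in which touching sides have equal colors, and a side is blank exactly when it lies on the boundary. It is undecidable whether a finite tile set admits a framed rectangle. This is the emptiness problem for tiling systems \cite{GR97}, stated for Wang tiles.

\begin{theorem}\label{thm:undecidable}
Given a finite set $Z$ and a feasible aggregation function specified as above, it is undecidable whether every game with the uniform metric on $Z\cup\{s_0\}$ and $\alpha=2/3$ has a pure Nash equilibrium.
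\end{theorem}
\begin{proof}
Given a nonempty tile set, we construct a setting in which some game has no equilibrium if and only if a framed rectangle exists. The idea is that agents can reach an equilibrium by exposing a flaw in the way the network is wired.

Let $\dN,\dE,\dS,\dW$ be the four directions, and let $\bar\delta$ be the opposite of $\delta$. A direction is \emph{open} for a tile if that side is not blank. A tile $T'$ \emph{fits} $T$ in direction $\delta$ if side $\delta$ of $T$ has the color of side $\bar\delta$ of $T'$, and each direction perpendicular to $\delta$ is open for both tiles or for neither.

A \emph{label} consists of a tile, an alarm $\varepsilon\in\{0,1\}$, and a map $\chi$ from words of at most four directions to $\{1,\dots,9\}$. The value $\chi(\emptyset)$ on the empty word is its \emph{tag}. Consider a tile $T$, a label $\lambda$, and four labels $\lambda_\delta$ with components $\varepsilon_\delta,\chi_\delta$. There is a \emph{defect} in either of the following cases:
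\begin{itemize}
\item some $\delta\in\{\dN,\dE\}$ is open for $T$, and either the tile of $\lambda_\delta$ does not fit $T$ in direction $\delta$, or $\chi(\delta\bar\delta)\ne\chi(\emptyset)$;
\item both $\dS$ and $\dW$ are open for $T$, and $\chi(\dS\dW\dN\dE)\ne\chi(\emptyset)$.
\end{itemize}
We call $\lambda$ \emph{$T$-legal} if:
\begin{itemize}
\item[(L1)] its tile is $T$, and $\chi(\delta\omega)=\chi_\delta(\omega)$ for all directions $\delta$ and words $\omega$ of length at most three;
\item[(L2)] $\varepsilon=1$ only if there is a defect or $\varepsilon_\delta=1$ for an open $\delta\in\{\dN,\dE\}$;
\item[(L3)] $\varepsilon=1$ if neither $\dS$ nor $\dW$ is open.
\end{itemize}

A strategy is a label together with a bit. For each tile $T$, choose a different weight vector of length seven and give it the following rule $g_T$. If all seven labels are equal, return the first argument. Otherwise, return the label of the first argument. Attach bit $0$ if this label is $T$-legal with respect to the labels of arguments two to five, and attach the complement of the first argument's bit if it is not. These rules are unanimous.

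\smallskip\noindent\emph{If a framed rectangle exists.}
For a cell $v$, let $T(v)$ be its tile, and let $v\delta$ be the adjacent cell in direction $\delta$, or $v$ itself if there is none. Take constants $c,c'$ with different labels, and consider the system
\[
 x_v=g_{T(v)}(x_v,x_{v\dN},x_{v\dE},x_{v\dS},x_{v\dW},c,c').
\]
In a solution every label is legal, since no bit equals its complement. By (L1), $\chi_v(\omega)$ is the tag of the cell reached from $v$ along $\omega$. So there are no defects. By (L2) and induction from the northeast corner, all alarms are $0$. This violates (L3) at the southwest corner. Lemma~\ref{lem:realize} gives a game without equilibria.

\smallskip\noindent\emph{If no framed rectangle exists.}
Take any game. From each agent, follow first neighbors until reaching a zealot or a cycle of conformists. Call this her \emph{source}. We will assign a label to each cycle and give each agent the label of her source. All best responses then have the right labels. Given the labels, a conformist's bit depends only on the bit of her first neighbor. So it is enough to find consistent bits on each cycle.

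A cycle is \emph{active} if some agent on it uses a rule $g_T$ and has a neighbor with a different source. On an inactive cycle all agents copy their first neighbor, so we give it any label and bit $0$. For each active cycle $v$, fix one agent who makes it active. She determines a tile $T(v)$, the sources $v\delta$ of her second to fifth neighbors, and a source $v^*\ne v$ of one of her neighbors. It suffices to make the label of $v$ $T(v)$-legal and different from that of $v^*$. The fixed agent then plays bit $0$ whatever bit she sees, and this determines consistent bits on the cycle.

Once the tags of the active cycles are chosen, (L1) determines their maps $\chi_v$, by induction on word length. Each $\chi_v(\omega)$ is then either the tag of a particular active cycle or an entry of an already fixed label. We say that $\omega$ \emph{returns} at $v$ if the walk from $v$ along $\omega$ visits only active cycles and ends at $v$. We require the tag of $v$ to differ from the tag of $v^*$, and from $\chi_v(\omega)$ for each $\omega\in\{\dN\dS,\dE\dW,\dS\dW\dN\dE\}$ that does not return at $v$.

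Each active cycle contributes at most four constraints, each comparing its tag with another tag or with a constant. So in any nonempty set of active cycles, some member occurs in at most eight of the constraints whose unknowns lie in that set. Greedy coloring therefore satisfies all constraints with nine tags.

The defects are now determined. Put $\varepsilon_v=1$ if and only if some walk from $v$ through active cycles, along open directions in $\{\dN,\dE\}$, is infinite or ends at a defect. Then (L2) holds.

Suppose that (L3) fails at $v$. At a cycle $u$ without a defect, $\delta\bar\delta$ returns for each open $\delta\in\{\dN,\dE\}$, so $u\delta$ is active. As $\varepsilon_v=0$, all walks from $v$ along open directions in $\{\dN,\dE\}$ are finite and visit only active cycles without defects. Let $u$ be such a cycle with $\dN$ and $\dE$ open. Since tiles fit, $\dN$ is open at $u\dE$, and $\dS$ and $\dW$ are open at $u\dE\dN$. The words $\dE\dW$, $\dN\dS$ and $\dS\dW\dN\dE$ return at $u$, $u\dE$ and $u\dE\dN$, respectively. Together these give $u\dE\dN=u\dN\dE$.

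Walk east from $v$ up to the first blank east side. This gives a row of fitting tiles, blank at both ends and along the south. Its north sides are all blank or all open. If they are open, the northern neighbors form another row of fitting tiles, blank at both ends, because $u\dE\dN=u\dN\dE$. Repeating this, we reach a row with blank north sides, since all walks are finite. We have built a framed rectangle, a contradiction. Hence all labels are legal and the game has an equilibrium.
\end{proof}

\section{The $k$-Approval Voting Game}\label{sec:voting}

In the $k$-approval voting game of \cite{FF20}, with $1\le k<m$, the set $Z$ consists of the vectors in $\{0,1\}^m$ with $k$ ones, and $U$ is its convex hull. The distance is squared Euclidean and the aggregate is the Fr\'echet median. Fanelli and Fotakis observed that equilibria exist for $m=2$ and asked about the other values of $k$ and $m$. The answer needs only an odd cycle of a familiar kind (compare \cite{SA15,LBN19}), and Theorem~\ref{thm:main} then gives the complexity.

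\begin{theorem}\label{thm:voting}
Fix $1/2<\alpha<1$ and $1\le k<m$. Every $k$-approval voting game has a pure Nash equilibrium if and only if $m=2$. For $m\ge3$, deciding existence is NP-complete, even for tie-free games that use a fixed finite set of preferred strategies and weight vectors.
\end{theorem}
\begin{proof}
For $m=2$, all response maps and the weighted median are monotone on the two strategies, whatever the tie-breaking. So equilibria exist.

Let $m\ge3$. Complementing all vectors if necessary, assume that $k\le m-2$. Put $\mu=(1-\alpha)/\alpha\in(0,1)$. A best response to $a$ approves the $k$ largest coordinates of $s+\mu a$. Choose $\sigma$ with $\max\{\mu,1/2\}<\sigma<(1+\mu)/2$.

Take three agents and three candidates, both indexed by $\mathbb Z_3$, and $k-1$ further candidates. The vector $s_i$ is $\sigma$ on candidate $i$, is $1-\sigma$ on candidate $i+1$, is $1$ on the further candidates, and is $0$ elsewhere. Since $\mu<\sigma$, agent $i$ always approves the further candidates and exactly one of $i$ and $i+1$. Since $0<2\sigma-1<\mu$, she has no ties, and she approves $i+1$ exactly when $a$ approves $i+1$ but not $i$. Let agent $i+1$ be her only neighbor. Then, in an equilibrium, agent $i$ approves candidate $i$ if and only if agent $i+1$ does not approve candidate $i+1$. This is impossible around a cycle of length three.

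Finally, let $S$ be the set of tie-free points of $U$. It contains these three vectors, the points of $Z$ and the equidistant point $(k/m,\dots,k/m)$. On $Z$, the distance is the Hamming metric. So the setting is rich, and it is impartial by Proposition~\ref{prop:impartial}. Theorem~\ref{thm:main} gives NP-completeness.
\end{proof}

\end{document}
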